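# In No Order: Some Rapidly Mixing Jastrow States Need Exponential-Size Autoregressive Networks If and Only If Exponentially Hard Local One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive neural quantum states can now be trained with billions of parameters, which raises the question of whether scale alone lets them match unnormalized networks. Assuming that exponentially hard local one-way functions exist, we prove that polynomial scale does not. We construct stoquastic Hamiltonians on bounded-degree graphs with $N$ spins and a constant spectral gap. Their ground states are linear-size Jastrow states whose Markov chains mix in $O(\log N)$ sweeps. Nevertheless, every autoregressive wavefunction of size at most $2^{cN}$ in the computational basis has energy error at least $cN$. The bound holds for every phase function and every generation order, including orders computed from the spins already generated. A version of the separation holds for Ising models in transverse and longitudinal fields.

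The assumption is also necessary. If it fails, every bounded-degree Jastrow state satisfying the standard entropy criterion for optimal mixing has an exponentially accurate autoregressive representation of size $2^{o(N)}$. For short-range states of this kind on the open square lattice, polynomial size achieves inverse-polynomial accuracy unconditionally.

## 1 Introduction

Neural quantum states (NQS) represent a many-body wavefunction by a network that returns its amplitudes [1]. An unnormalized network is usually sampled with a Markov chain. An autoregressive network instead generates one spin at a time from explicit conditional probabilities, so its samples are exact and independent [2, 3]. By the chain rule, every wavefunction has such a factorization. The chain rule does not say what the conditionals cost to compute.

Duque et al. [4] treat the autoregressive Born distribution as a reinforcement-learning policy and train it with a proximal method, reaching 1.5 billion parameters. They identify optimization as a central obstacle for these models, and close by asking how far scale alone can go. Any answer depends on a question about representation. *If a ground state has a small amplitude network and is easy to sample, does it also have a small autoregressive network?*

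The freedom to choose the order makes a counterexample difficult to find. For a one-way function $f$, the pair $(f(x),x)$ is hard to generate from left to right but easy from right to left. The output of a pseudorandom generator is hard in every fixed order [5], but its likelihood cannot be computed efficiently, so it has no small amplitude network either. A counterexample must let an amplitude network read the secret $x$ while preventing a sequential sampler from generating $x$ first.

**Contributions.** We answer the question for *regular* states. These are positive Jastrow states with bounded interactions and bounded degree that satisfy approximate tensorization of entropy (Section 2.2). All statements refer to the computational basis.

- We introduce *parity locking*, a local encoding that forces every adaptive order to commit to almost all of $f(x)$ before it reveals much of $x$.
- Assuming exponentially hard local one-way functions, we obtain gapped stoquastic Hamiltonians with regular ground states on which every autoregressive NQS of size at most $2^{cN}$ has extensive energy error (Theorem 4.1). Under the same assumption, we separate the two ansätze on two-body Ising models (Corollary 4.2).
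- We prove the converse. Without such functions, subexponential autoregressive networks approximate every regular state (Theorem 4.3).
- Our examples live on expander graphs. We show unconditionally that short-range regular states on the open square lattice have polynomial-size autoregressive approximations (Proposition 4.5).

## 2 Background

### 2.1 Autoregressive Neural Quantum States

Configurations are strings $s\in\{\pm1\}^N$. We write $s^i$ for $s$ with spin $i$ flipped, $d$ for Hamming distance, and $h$ for binary entropy in bits.

An *autoregressive model of size $S$* is a Boolean circuit with at most $S$ gates. Its input is the list of sites and values generated so far. Its output is a new site and the probability, written in binary, that this site takes the value $+1$. Running it $N$ times defines a distribution $Q$. An *autoregressive NQS* is a state

$$\phi(s)=\sqrt{Q(s)}\,e^{i\vartheta(s)},$$

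where we place no restriction on the phase $\vartheta$.

Up to polynomial overhead, this covers finite-precision recurrent networks and transformers with any fixed or deterministic adaptive order. The circuit may depend arbitrarily on the Hamiltonian, so a lower bound applies to every training method and every pretrained initialization.

We compare distributions through $\mathcal F(P,Q)=\sum_s\sqrt{P(s)Q(s)}$. The triangle inequality and Jensen's inequality give

$$|\langle\sqrt P|\phi\rangle|\le\mathcal F(P,Q),\qquad \min\{D_{\rm KL}(Q\|P),\,D_{\rm KL}(P\|Q)\}\ge-2\ln\mathcal F(P,Q).\tag{1}$$

### 2.2 Jastrow States and Their Hamiltonians

A positive distribution $P$ is *$L$-Jastrow* if $\ln P=\text{const}+\sum_a u_a$, where each $u_a$ depends on at most $L$ spins, $|u_a|\le L$, and each spin occurs in at most $L$ terms. A network with one hidden layer of $O(N)$ units then computes $\ln P$ exactly, using one unit for each assignment of each term.

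For $g\ge0$, let $\operatorname{Ent}_P g=\mathbb E[g\ln g]-\mathbb E[g]\ln\mathbb E[g]$. Let $\operatorname{Ent}_i$ be the same functional conditioned on all spins except $i$. We call $P$, and the state $\sqrt P$, *$L$-regular* if $P$ is $L$-Jastrow and

$$\operatorname{Ent}_P g\le L\sum_i\mathbb E_P[\operatorname{Ent}_i g]\qquad\text{for all }g\ge0.\tag{2}$$

This is approximate tensorization of entropy, a standard criterion for optimal mixing [6]. The *parent Hamiltonian* of $P$ is a uniform transverse field plus a local classical potential:

$$\hat H_P=-\sum_i\hat\sigma_i^x+V,\qquad V(s)=\sum_i\sqrt{P(s^i)/P(s)}.\tag{3}$$

It is stoquastic, and its locality, degree and interaction strengths are bounded in terms of $L$. We write $E[\phi]$ for the energy of a normalized state.

**Lemma 2.1 (Regular states are easy).** *Let $P$ be $L$-regular and set $\alpha=1/(2Le^{L^2})$.*

1. *$\hat H_P$ has unique ground state $\sqrt P$, ground energy $0$, and gap at least $2\alpha$. Every normalized $\phi$ satisfies $E[\phi]\ge\alpha D_{\rm KL}(|\phi|^2\|P)$.*
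2. *Run heat-bath Glauber dynamics from any configuration, updating each spin at rate one. Its law $\nu_T$ at time $T$ satisfies $D_{\rm KL}(\nu_T\|P)\le C_LNe^{-T/L}$.*
3. *If one spin flip changes $F$ by at most $1$, then $P(|F-\mathbb EF|\ge r)\le2e^{-2r^2/(LN)}$. Every distribution $\nu$ has a coupling with $P$ whose expected Hamming distance is at most $\sqrt{LN D_{\rm KL}(\nu\|P)/2}$.*

These are standard consequences of (2). For a proof see Appendix A.1.

### 2.3 Local One-Way Functions

A function is *$k$-local* if each output bit depends on at most $k$ input bits.

**Assumption 2.2 (Exponentially hard local one-way functions).** *There are constants $k$ and $a\in(0,1)$ with the following property. For infinitely many $n$, there is a $k$-local $f:\{\pm1\}^n\to\{\pm1\}^n$ such that every randomized circuit of size at most $2^{an}$, given $f(x)$ for uniform $x$, finds a preimage with probability at most $2^{-an}$.*

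Goldreich's expander-based function is the usual candidate [7]. Applebaum [8] studies assumptions of this form and derives the gap exponential time hypothesis from them.

We may also assume that each input affects at most $k$ outputs. Indeed, at most $an/2$ inputs affect more than $2k/a$ outputs. Overwrite these inputs with $+1$ before applying $f$. An inverter for the new function gives an inverter for $f$ whose success probability is smaller by a factor of at most $2^{an/2}$. We then rename the constants.

## 3 Parity-Locked Wavefunctions

The construction stores each secret bit $x_i$ as the parity of a block of $D$ spins. Each individual spin is a noisy copy of one bit of $y=f(x)$, and an expander decides which bit it copies. Learning $x_i$ requires reading nearly its whole block. Reading even a small fraction of the blocks in this way exposes nearly all of $y$.

Fix a $D$-regular multigraph on $[n]$, and let $\Gamma(i,j)$ be the $j$-th neighbor of $i$. There are $N=Dn$ spins $s_{ij}$. Define

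$$x_i(s)=\prod_{j=1}^Ds_{ij},\qquad y(s)=f(x(s)).$$

For a bias $m\in[0,1)$, the *parity-locked distribution* is

$$P_m(s)=\prod_{i=1}^n\frac{\prod_{j=1}^D\frac12\big(1+m\,s_{ij}\,y_{\Gamma(i,j)}(s)\big)}{1+m^D\,x_i(s)\prod_{j=1}^Dy_{\Gamma(i,j)}(s)}.\tag{4}$$

It is normalized because it is the law of the following procedure. Draw $x$ uniformly and set $y=f(x)$. Then, independently for each $i$, draw $D$ independent spins with means $my_{\Gamma(i,j)}$, conditioned on their product being $x_i$. The probability of this conditioning event is half the $i$-th denominator in (4).

**Proposition 3.1 (Regularity).** *Suppose each output of $f$ depends on at most $k$ inputs and each input affects at most $k$ outputs. There is $L=L(k,D,m)$ such that $P_{m'}$ is $L$-regular for every $m'\in[0,m]$.*

For a proof see Appendix A.2. Since $P_0$ is uniform, the parent Hamiltonians form a uniformly gapped path that starts at the paramagnet $\sum_i(1-\hat\sigma_i^x)$.

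Now let $Q$ be any autoregressive model. Given $\kappa\in(0,1)$, call a block *open* once fewer than $\kappa D$ of its spins remain unassigned. Algorithm 1 turns $Q$ into an inverter for $f$.

> **Algorithm 1: Inversion by autoregressive completion**
>
> **Input:** a challenge $y$, a model $Q$, and parameters $\gamma,\kappa,m$.
>
> 1. While fewer than $\lceil\gamma n\rceil$ blocks are open, ask $Q$ for the next site $(i,j)$. Ignore its proposed probability, and assign an independent spin with mean $my_{\Gamma(i,j)}$.
> 2. Generate the remaining spins using the order and probabilities of $Q$.
> 3. Return the block parities $x(s)$.

**Proposition 3.2 (Overlap implies inversion).** *For every $\gamma\in(0,1/2)$ there are constants $\kappa,m,D$, and a graph $\Gamma$ for each large $n$, with the following property. For every $f:\{\pm1\}^n\to\{\pm1\}^n$ and every autoregressive model $Q$ of size $S$, Algorithm 1 is a randomized circuit of size $S\operatorname{poly}(n)$ whose inversion probability $p$ satisfies*

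$$\mathcal F(P_m,Q)\le2^{(3\gamma+h(\gamma))n/2}\sqrt p+2^{-n/2}.\tag{5}$$

*The same holds for $P_m\otimes\pi$, where $\pi$ consists of $O(n)$ independent spectator spins with a fixed dyadic bias, and Step 1 draws spectators from $\pi$.*

For a proof see Appendix A.3.

## 4 Theoretical Analysis

Proposition 3.2 bounds an overlap. The entropy inequality in Lemma 2.1 converts exponentially small overlap into extensive energy error.

**Theorem 4.1 (Extensive error in every order).** *Under Assumption 2.2, there are constants $L,c>0$ and, for infinitely many $N$, an $L$-regular distribution $P$ on $N$ spins with the following property. Every autoregressive NQS $\phi$ of size at most $2^{cN}$ satisfies*

$$\langle\phi|\hat H_P|\phi\rangle-E_0\ge cN,\qquad \mathcal F(P,|\phi|^2)\le2^{-cN}.$$

*Moreover, $\hat H_P$ is joined to the paramagnet by a uniformly gapped path of stoquastic Hamiltonians with $L$-regular ground states.*

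For a proof see Appendix A.4.

These Hamiltonians have no sign problem and no slow mixing, and the policy-gradient identity of [4] holds for them exactly. The error comes from the policy class, so no optimizer can remove it.

Two consequences follow from the overlap bound. First, by (1), both KL divergences are $\Omega(N)$. Variational autoregressive networks for classical statistical mechanics [9] therefore have extensive free-energy error on $P$. Second, consider a normalized superposition $\sum_jb_j\phi_j$ of such states, possibly with different orders. If $\sum_j|b_j|\le2^{cN/2}$, the triangle inequality gives $\mathcal F\le2^{-cN/2}$, and the energy error is again $\Omega(N)$.

Many-body interactions are not needed to separate the two ansätze.

**Corollary 4.2 (Ising models).** *Under Assumption 2.2, for every $R>1$ there are $\varepsilon,c,L>0$ and an infinite family of $N$-spin Hamiltonians*

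$$\hat H=-\sum_i\lambda_i\hat\sigma_i^x-\sum_{i<j}J_{ij}\hat\sigma_i^z\hat\sigma_j^z-\sum_ib_i\hat\sigma_i^z,\qquad\lambda_i>0,$$

*with bounded degree and bounded coefficients, for which the following holds. Some $L$-regular state has energy error at most $\varepsilon N$, while every autoregressive NQS of size at most $2^{cN}$ has energy error at least $R\varepsilon N$.*

For a proof see Appendix A.5. The next result shows that one-way functions are the only possible source of an exponential lower bound for regular states.

**Theorem 4.3 (Converse).** *Suppose Assumption 2.2 is false. For every $L$ and $\varepsilon>0$ there is $\varepsilon'>0$ such that the following holds for all large $N$. Every $L$-regular $P$ on $N$ spins has, in any prescribed fixed order, an autoregressive model $Q$ of size at most $2^{\varepsilon N}$ with*

$$\|P-Q\|_{\rm TV}\le2^{-\varepsilon'N},\qquad \langle\sqrt Q|\hat H_P|\sqrt Q\rangle\le2^{-\varepsilon'N}.$$

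For a proof see Appendix A.6. Together, the two theorems give an exact characterization.

**Corollary 4.4 (Equivalence).** *The following statements are equivalent.*

1. *Assumption 2.2 holds.*
2. *For some $L,c>0$ and infinitely many $N$, some $L$-regular state forces energy error at least $cN$ on every autoregressive NQS of size at most $2^{cN}$.*
3. *Statement 2 holds with error $1/N$ in place of $cN$.*

Here energies refer to the parent Hamiltonian. Theorem 4.1 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Theorem 4.3 gives $3\Rightarrow1$.

Finally, the obstruction disappears for regular states in two dimensions.

**Proposition 4.5 (The square lattice).** *Fix $L$ and $q>0$. Let $P$ be $L$-regular on an $N$-site square grid with open boundaries, and suppose each Jastrow term has diameter at most $L$. There is a raster-order autoregressive model $Q$ of size $\operatorname{poly}(N)$ with $\|P-Q\|_{\rm TV}\le N^{-q}$ and $\langle\sqrt Q|\hat H_P|\sqrt Q\rangle\le N^{-q}$.*

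For a proof see Appendix A.7.

## 5 Related Work

**Expressivity of Neural Quantum States.** Gao and Duan [10] give complexity-theoretic obstructions based on amplitudes that are hard to compute. Our amplitudes are easy to compute. Yang et al. [11] construct networks from the decay of conditional correlations, and [12, 13] study the memory that autoregressive NQS require. Theorem 4.1 lets the model retain its entire history and bounds its computation instead. Bortone et al. [14] observe numerically that autoregressive normalization reduces variational accuracy within a particular ansatz family.

**Limits of Sequential Generation.** Lin et al. [15] show that efficiently computable weights need not yield efficiently computable next-token probabilities. Vadhan and Zheng [16] characterize fixed-order sampling hardness through pseudoentropy, and Mazor et al. [17] obtain a nearly maximal fixed-order KL separation from one-way functions.

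The closest result is that of Arnon et al. [5]. They show that pseudorandom strings resist every fixed order, and they separate general samplers from insertion-based ones. Our target additionally has a local explicit likelihood and rapid mixing, and our bound rules out even exponentially small overlap. Kim et al. [18] show that adaptive ordering can avoid hard conditionals, which is the possibility that parity locking removes. Using statistical-physics methods, Ghio et al. [19] predict regimes where random-order autoregression fails although local dynamics succeed.

**Techniques.** Hiding a bit in a parity goes back to wiretap coding [20]. The converse adapts the use of hashing and inversion for conditional sampling due to Impagliazzo, Luby and Levin [21, 22], with sparse parity hashes as in [23]. The additional work is to keep the inverted function local and to amplify an exponentially small success probability. Corollary 4.2 uses mediator spins with extensive error, in the spirit of [24]. Proposition 4.5 follows the idea of Martinelli et al. [25] that the boundary of a planar region is effectively one-dimensional.

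## 6 Conclusion

For regular states, autoregression has an exponential worst-case cost exactly when exponentially hard local one-way functions exist. In that case the cost is visible in the energy density of a gapped, sign-free Hamiltonian, and no adaptive ordering avoids it. Better optimizers and polynomially larger models therefore cannot make autoregressive NQS a universal replacement for Markov-chain NQS. For short-range regular states on the square lattice, representation is not the obstacle. Whether some order always achieves inverse-polynomial accuracy at polynomial size in three dimensions remains open.

# Appendix

## A Mathematical Statements

### A.1 Proof of Lemma 2.1

A spin flip changes $\ln P$ by at most $2L^2$. For $\phi=g\sqrt P$, expanding (3) gives

$$\langle\phi|\hat H_P|\phi\rangle=\frac12\sum_{s,i}\sqrt{P(s)P(s^i)}\,|g(s)-g(s^i)|^2.\tag{6}$$

Hence $\sqrt P$ is the unique ground state and has energy zero.

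On a two-point space with probabilities $\pi_\pm$, every nonzero $v\ge0$ satisfies

$$\operatorname{Ent}(v^2)\le\frac{\operatorname{Var}(v^2)}{\mathbb Ev^2}=\frac{\pi_+\pi_-(v_++v_-)^2}{\mathbb Ev^2}(v_+-v_-)^2\le(v_+-v_-)^2.$$

The first step uses $\ln z\le z-1$, and the last uses Cauchy–Schwarz. Apply this with $v=|g|$, and combine (2) with (6):

$$D_{\rm KL}(|\phi|^2\|P)=\operatorname{Ent}_P|g|^2\le L\sum_{s,i}P(s)|g(s)-g(s^i)|^2\le2Le^{L^2}\langle\phi|\hat H_P|\phi\rangle.$$

The inequality between entropy and energy is homogeneous in $g$. Taking $g=1+tv$ for real $v$ and letting $t\to0$ gives the gap $2\alpha$. This proves part 1.

For part 2, put $g_T=\nu_T/P$. By Jensen's inequality and (2),

$$\frac{d}{dT}\operatorname{Ent}_Pg_T=-\sum_i\mathbb E\operatorname{Cov}_i(g_T,\ln g_T)\le-\sum_i\mathbb E\operatorname{Ent}_ig_T\le-\frac1L\operatorname{Ent}_Pg_T.$$

The initial divergence is at most $(2L^2+\ln2)N$.

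For part 3, the entropy form of Hoeffding's lemma gives $\operatorname{Ent}_ie^{\lambda F}\le(\lambda^2/8)\,\mathbb E_ie^{\lambda F}$. Inequality (2) and Herbst's argument [26, Chapter 6] then give

$$\ln\mathbb Ee^{\lambda(F-\mathbb EF)}\le LN\lambda^2/8.$$

Markov's inequality yields the tail bound. The variational formula for relative entropy yields $\mathbb E_\nu F-\mathbb E_PF\le\sqrt{LN D_{\rm KL}(\nu\|P)/2}$, and Kantorovich duality supplies the coupling. ∎

We will also use the following bound. Since $\hat H_P\sqrt P=0$ and $\|\hat H_P\|=O(N)$, every distribution $Q$ satisfies

$$E[\sqrt Q]\le\|\hat H_P\|\,\|\sqrt Q-\sqrt P\|^2\le C_LN\|P-Q\|_{\rm TV}.\tag{7}$$

### A.2 Proof of Proposition 3.1

**Lemma A.1.** *Let $P$ be $L_0$-Jastrow. Suppose it is the law of a function $s(\omega)$ of independent random variables, where each variable affects at most $K$ spins and each spin depends on at most $K$ variables. Then $P$ is $L$-regular for some $L=L(L_0,K)$.*

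*Proof.* Let $\Lambda_b$ be the set of spins affected by $\omega_b$. Subadditivity of entropy for product measures [26, Chapter 4] gives

$$\operatorname{Ent}_Pg\le\sum_b\mathbb E\operatorname{Ent}(g\mid\omega_{-b})\le\sum_b\mathbb E\operatorname{Ent}(g\mid s_{\Lambda_b^c}).$$

The second inequality is Jensen's inequality, because $s_{\Lambda_b^c}$ is a function of $\omega_{-b}$.

Each conditional law $\nu$ on $\Lambda_b$ has density in $[1/M,M]$ relative to the uniform law, where $M=e^{2KL_0^2}$. We have

$$\operatorname{Ent}_\nu g=\inf_{r>0}\mathbb E_\nu[g\ln(g/r)-g+r],$$

and the integrand is nonnegative. We may therefore pass to the uniform law at a cost $M$, apply subadditivity there, and pass back at a second cost $M$. This gives

$$\operatorname{Ent}_\nu g\le M^2\sum_{i\in\Lambda_b}\mathbb E_\nu\operatorname{Ent}_ig.$$

Each spin belongs to at most $K$ sets $\Lambda_b$, so (2) holds with constant $KM^2$. ∎

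We apply the lemma to (4). Each factor depends on at most $1+kD$ blocks, and each block occurs in at most $1+kD$ factors. The logarithms of the factors are bounded uniformly for $m'\in[0,m]$. Thus $P_{m'}$ is Jastrow with a uniform constant.

The sampler following (4) uses the independent variables $x_1,\dots,x_n$ and one uniform random variable per block. Each variable affects at most $1+kD$ blocks, and each block depends on at most $2+kD$ variables. Lemma A.1 proves the proposition. ∎

### A.3 Proof of Proposition 3.2

**Parameters.** Set $\kappa=\gamma^2/8$. Choose a dyadic $\eta\in(0,\kappa/2]$ and set $m=1-2\eta$. Let $\Gamma$ be a fixed power of a constant-degree expander on $[n]$. Take the power large enough that all nontrivial normalized eigenvalues have modulus at most $\gamma^2/2$, and that the degree $D$ satisfies

$$\frac{1+m^{\kappa D}}{1-m^{\kappa D}}\le2^\gamma,\qquad\kappa^2D\ge5.\tag{8}$$

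For $I,T\subseteq[n]$ with $|I|,|T|\ge\gamma n$, the expander mixing lemma [27] gives

$$\#\{(i,j):i\in I,\ \Gamma(i,j)\in T\}\ge\frac{D|I||T|}{n}-\frac{\gamma^2}{2}Dn\ge4\kappa Dn.\tag{9}$$

Write $P=P_m$. For a configuration $s$, read its spins in the order chosen by $Q$ until $\lceil\gamma n\rceil$ blocks are open. Call the resulting history $w(s)$. The possible histories are the leaves of a decision tree, so they partition the configurations into subcubes.

Let $Q(s\mid w)$ be the product of the model's conditionals after $w$. It is defined even when $Q(w)=0$, and $Q(s)=Q(w(s))\,Q(s\mid w(s))$. Step 1 of Algorithm 1 produces $w$ with probability

$$R(w\mid y)=\prod_{(i,j)\text{ read in }w}\frac{1+m\,w_{ij}\,y_{\Gamma(i,j)}}2.$$

**Step 1: The history can be simulated from $y$.** Fix $x$ and let $y=f(x)$. Suppose block $i$ has $r_i$ unread spins in $w$. Before conditioning on parity, the product of those spins has mean $\pm m^{r_i}$. Hence

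$$\frac{P(w\mid x)}{R(w\mid y)}=\prod_{i=1}^n\frac{1\pm m^{r_i}}{1\pm m^D},$$

with signs determined by $x$ and $w$. The numerator is at most $2$ for an open block and at most $1+m^{\kappa D}$ for any other block. By (8), the ratio is at most $2^{\lceil\gamma n\rceil+\gamma n}\le2^{3\gamma n}$ for large $n$. Summing over $x\in f^{-1}(y)$ with weight $2^{-n}$ gives

$$P(w,y)\le2^{3\gamma n}P(y)R(w\mid y).\tag{10}$$

**Step 2: The history nearly determines $y$.** Call a position $(i,j)$ *noisy* in $s$ if $s_{ij}\ne y_{\Gamma(i,j)}(s)$. Call $s$ *typical* if it has at most $\kappa Dn$ noisy positions.

Given $x$, the noise is a product of Bernoulli$(\eta)$ variables conditioned on an event of probability at least $((1-m^D)/2)^n\ge4^{-n}$. Hoeffding's inequality and (8) give

$$P(s\text{ is not typical})\le4^ne^{-\kappa^2Dn/2}\le2^{-n}.\tag{11}$$

Let $s$ and $s'$ be typical with the same history. We claim that $d(y(s),y(s'))<\gamma n$. Otherwise, apply (9) with $I$ the set of open blocks and $T$ the set where $y(s)$ and $y(s')$ differ. Every position counted in (9) is unread, noisy in $s$, or noisy in $s'$. There are at most $\kappa Dn$ positions of each kind, which contradicts (9).

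Consequently, the set $Y(w)=\{y(s):s\text{ typical},\ w(s)=w\}$ lies in a Hamming ball of radius $\gamma n$, and

$$|Y(w)|\le2^{h(\gamma)n}.\tag{12}$$

**Step 3: Comparing overlap with inversion.** Under $P$, the string $x(s)$ is uniform, so $P(y)$ is the distribution of the challenge. The algorithm succeeds exactly when its configuration satisfies $y(s)=y$. In the sums below, $w$ and $y$ stand for $w(s)$ and $y(s)$. By (10),

$$p=\sum_sP(y)R(w\mid y)Q(s\mid w)\ge2^{-3\gamma n}\sum_sP(w,y)Q(s\mid w).$$

Now factor

$$P(s)Q(s)=\big[P(w,y)\,Q(s\mid w)\big]\,\big[P(s\mid w,y)\,Q(w)\big].$$

The second bracket, summed over typical $s$, is at most $\sum_wQ(w)|Y(w)|$. Cauchy–Schwarz and (12) therefore give

$$\sum_{s\text{ typical}}\sqrt{P(s)Q(s)}\le\big(2^{3\gamma n}p\big)^{1/2}\,2^{h(\gamma)n/2}.$$

By (11) and Cauchy–Schwarz, the other configurations contribute at most $2^{-n/2}$. This proves (5).

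The algorithm evaluates the model $O(n)$ times and samples only dyadic probabilities, so its size is $S\operatorname{poly}(n)$. Spectator spins contribute equal factors to $P(w\mid x)$ and $R(w\mid y)$, and they play no role in Step 2. The same proof therefore covers $P\otimes\pi$. ∎

### A.4 Proof of Theorem 4.1

Take $f$ from Assumption 2.2 with bounded input degree. Choose $\gamma$ such that $3\gamma+h(\gamma)\le a/2$, and let $P=P_m$ be given by Proposition 3.2. Proposition 3.1 and Lemma 2.1 give regularity and the gapped path.

Suppose $Q=|\phi|^2$ has size at most $2^{an/2}$. For large $n$, Algorithm 1 has size at most $2^{an}$, so $p\le2^{-an}$. By (5),

$$\mathcal F(P,Q)\le2^{-an/4}+2^{-n/2}\le2^{-an/5}.$$

Lemma 2.1 and (1) give $E[\phi]\ge(2\alpha a\ln2)\,n/5$. Since $N=Dn$, all the claims hold for a sufficiently small constant $c$. ∎

### A.5 Proof of Corollary 4.2

Start with the Hamiltonian $\hat H_P$ of Appendix A.4, and expand its potential as

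$$V(s)=\text{const}+\sum_bv_b\prod_{i\in S_b}s_i.$$

The degrees satisfy $1\le|S_b|\le r_0$ for a constant $r_0$, and each spin occurs in a bounded number of monomials. By writing each monomial as a sum of two, we may assume $1\le|v_b|\le C$.

Let $G(z)=\sqrt{1+z^2}$. Choose $z_0$ such that $G^{(r)}(z_0)\ne0$ for $1\le r\le r_0$ and $(1+z_0/G(z_0))/2$ is dyadic. This is possible because the zeros of these derivatives are isolated. Let $t>0$ be small. The constants $C,c_1,c_2$ below do not depend on $t$.

**The gadget.** Consider a monomial $b$ of degree $r$, a sign $\chi$, and a strength $\lambda_b>0$. Add one mediator spin $\mu$ for each $\tau\in\{\pm1\}^{S_b}$ with $\prod_i\tau_i=\chi$. Give it the two-body Hamiltonian

$$\hat h_\mu=-\lambda_b\big(\hat\sigma_\mu^x+z_\mu(s)\hat\sigma_\mu^z\big),\qquad z_\mu(s)=z_0+t\sum_{i\in S_b}\tau_is_i.$$

For fixed $s$, its lowest eigenvalue is $-\lambda_bG(z_\mu(s))$. The substitution $\tau_i\mapsto\tau_is_i$ shows that these eigenvalues sum to a constant minus $\lambda_b\chi B_r\prod_{i\in S_b}s_i$, where

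$$B_r=\frac12\sum_{\tau\in\{\pm1\}^r}\Big(\prod_i\tau_i\Big)G\Big(z_0+t\sum_i\tau_i\Big)=2^{r-1}t^rG^{(r)}(z_0)+O(t^{r+1}).$$

For small $t$ we have $0<|B_r|\le1$. We can therefore choose $\chi$ and $\lambda_b\ge1$ such that $-\lambda_b\chi B_r=v_b$.

Let $\hat H=-\sum_i\hat\sigma_i^x+\sum_\mu\hat h_\mu$, which has the required Ising form. Let $\Pi_\mu$ project mediator $\mu$ onto its $s$-dependent ground state. After a constant shift,

$$\hat H=\hat H_P+\sum_\mu2\lambda_{b(\mu)}G(z_\mu)(1-\Pi_\mu)\ge0.\tag{13}$$

**The regular state.** Start from $\sqrt P$ and place each mediator in its $s$-dependent ground state. The resulting state has positive amplitudes, and it is regular by Lemma A.1. The sum in (13) annihilates it. Flipping one original spin changes a bounded number of mediator states, each by $O(t)$. The energy of this state is therefore at most $CtN$. In particular, $0\le E_0(\hat H)\le CtN$.

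**Autoregressive states.** Let $\Pi_\mu^0$ be the projector obtained at $z_\mu=z_0$, and let $\pi$ be the corresponding product distribution on the mediators. We have $\|\Pi_\mu-\Pi_\mu^0\|\le Ct$. The one-spin parent Hamiltonian of $\pi$ is a constant multiple of $1-\Pi_\mu^0$. Hence (13) implies

$$\hat H\ge c_1\hat H_{P\otimes\pi}-CtN.$$

The distribution $P\otimes\pi$ is regular and does not depend on $t$. The spectator version of Proposition 3.2 and the argument of Appendix A.4 give $\langle\phi|\hat H|\phi\rangle\ge c_2N-CtN$ for every autoregressive $\phi$ of size at most $2^{an/2}$.

The regular state thus has error at most $CtN$, while every such $\phi$ has error at least $(c_2-2Ct)N$. The total number of spins lies between $N$ and $CN$. Taking $t$ small enough in terms of $R$ proves the corollary. ∎

### A.6 Proof of Theorem 4.3

Number the spins in the prescribed order, and fix a small $\rho>0$. Constants denoted by $C$ or $C_1$ depend only on $L$. We write $o_\rho$ for quantities that tend to zero with $\rho$, uniformly in large $N$. *Exponentially small* means at most $2^{-c'N}$ for some $c'=c'(L,\rho)>0$.

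Fix $0\le t<N$. We will approximate $P(s_{t+1}\mid s_{\le t})$. Define

$$\Phi(s)=-\log_2P(s\mid s_{\le t}),\qquad\bar\Phi=\mathbb E_P\Phi\le N.$$

One flip changes $\ln P(s)$ and $\ln P(s_{\le t})$ by at most $2L^2$ each, so it changes $\Phi$ by at most $C$.

**Step 1: A local sampler.** There are constants $b,K$, depending only on $L$ and $\rho$, and a map $g:\{\pm1\}^{bN}\to\{\pm1\}^N$ with the following properties. Each output depends on at most $K$ inputs, and each input affects at most $K$ outputs. For uniform $U$, there is a coupling with $s\sim P$ such that

$$\mathbb E\,d(g(U),s)\le\rho N.\tag{14}$$

To construct $g$, run Glauber dynamics from a fixed configuration, using Poisson clocks and one uniform variable per update. By Lemma 2.1, a constant time $T$ achieves expected coupling distance at most $\rho N/2$.

The interaction graph has degree at most $L^2$. Compute spin $i$ by simulating only the ball of radius $r$ around it. This changes its value only if the clocks along a path of $r$ distinct sites ending at $i$ ring in order. That event has probability at most

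$$(L^2T)^r/r!.\tag{15}$$

Choose $r$ so that this is at most $\rho/4$. Finally, cap the number of rings at each site and round its random variables, using $b$ fair bits per site. The simulation in a ball changes only if the cap is exceeded, two ring times become indistinguishable, or a uniform variable falls within rounding distance of its threshold. For a large enough cap and precision, this has probability at most $\rho/4$. This proves (14).

**Step 2: A local label that nearly identifies a configuration.** Divide the at most $LN$ Jastrow terms into at most $L\rho N+1$ groups of at most $\lceil1/\rho\rceil$ terms. Let $e(s)$ list the integer parts of the group sums. Each entry is a local function, and there are $2^{o_\rho N}$ possible lists. If $e(s)=e(s')$, then $|\ln P(s)-\ln P(s')|\le L\rho N+1$.

Suppose that

$$\Phi(s)\le\bar\Phi+2C\rho N.\tag{16}$$

Every $s'$ with the same prefix and the same value of $e$ then has conditional probability at least $2^{-\bar\Phi-C_1\rho N}$. There are at most $2^{\bar\Phi+C_1\rho N}$ such strings.

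Let $z(s)$ be a random hash of length

$$\ell=\Big\lceil\frac{\bar\Phi+(C_1+1)\rho N}{1-\rho}\Big\rceil\le\bar\Phi+o_\rho N.$$

Each hash bit is the product of $K'$ independently chosen uniform coordinates. Take $K'$ odd and large enough that $(1+(1-2\rho)^{K'})/2\le2^{\rho-1}$. Two strings at distance at least $\rho N$ then have the same hash with probability at most $2^{-(1-\rho)\ell}$.

Call $s$ *isolated* if every string with the same triple $(s_{\le t},e(s),z(s))$ lies within distance $\rho N$ of $s$. By a union bound, a string satisfying (16) fails to be isolated with probability at most $2^{-\rho N}$ over the hash.

By (14), $\mathbb E\Phi(g(U))\le\bar\Phi+C\rho N$. McDiarmid's inequality shows that $g(U)$ violates (16) with exponentially small probability. We can therefore fix a hash for which $g(U)$ fails to be isolated with exponentially small probability.

**Step 3: From rare inversion to reliable list decoding.** Consider

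$$\tilde f(u)=\big(g(u)_{\le t},\ e(g(u)),\ z(g(u))\big).$$

This function has constant locality. After padding with unused inputs or constant outputs, it is length-preserving on $\Theta(N)$ bits. Since Assumption 2.2 fails, for every $\delta>0$ and all large $N$, a circuit of size $2^{\delta N}$ inverts it with probability at least $2^{-\delta N}$. Fixing its coins makes the circuit deterministic. We choose $\delta\le\rho$ after all the preceding constants.

Let $A$ be the set of $u$ for which inversion succeeds and $g(u)$ is isolated. For small $\delta$, the set $A$ has density at least $2^{-\delta N-1}$. McDiarmid's inequality then gives

$$\mathbb E\,d(U,A)\le\sqrt{bN(\delta N+1)}.$$

Decrease $\delta$ until this is at most $\rho N/(4K)$. By Markov's inequality, $d(g(U),g(A))\le\rho N$ with probability at least $3/4$. By (14), $d(g(U),s)\le4\rho N$ with probability at least $3/4$. Thus $P(d(s,g(A))\le5\rho N)\ge1/2$. The concentration bound in Lemma 2.1 now shows that

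$$P\big(d(s,g(A))>6\rho N\big)\text{ is exponentially small.}\tag{17}$$

Given a prefix $w$ and a hash value $\zeta$, form a list $\mathcal L(w,\zeta)$ as follows. Products of strings are taken coordinatewise.

1. Enumerate all possible values $e$ and all $\xi\in\{\pm1\}^N$ with at most $6\rho N$ negative entries.
2. Run the inverter on $(w\,\xi_{\le t},\ e,\ \zeta\,z(\xi))$ and apply $g$ to its answer.
3. List all strings within distance $7\rho N$ of the result that have prefix $w$ and hash $\zeta$. Remove duplicates.

The list and the circuit computing it both have size $2^{o_\rho N}$.

Suppose $s\xi=g(u)$ for some $u\in A$ and some enumerated $\xi$. Since $z(s\xi)=z(s)z(\xi)$, one call made for $\mathcal L(s_{\le t},z(s))$ has input $\tilde f(u)$. Because $g(u)$ is isolated, the result of that call is within $\rho N$ of $g(u)$, and hence within $7\rho N$ of $s$. By (17),

$$s\in\mathcal L(s_{\le t},z(s))\tag{18}$$

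except with exponentially small probability under $P$.

**Step 4: Computing the conditional.** Draw independent uniform hash values $\zeta_1,\dots,\zeta_J$. For $\sigma=\pm1$, define

$$Z_\sigma(w)=\frac{2^\ell}{J}\sum_{j=1}^J\ \sum_{\substack{s\in\mathcal L(w,\zeta_j)\\ s_{t+1}=\sigma}}P(s\mid w).$$

Call $s$ *good* if it satisfies (18) and $\Phi(s)\ge\bar\Phi-\rho N$. By Step 3 and Lemma 2.1, the mass $\beta$ of the other strings is exponentially small.

A string can appear only in the list for its own hash value. The strings that are not good therefore contribute at most $P(\text{not good}\mid w)$ to the mean of $Z_\sigma(w)$. The contribution of the good strings is an average of $J$ independent variables with mean $P(\text{good},s_{t+1}=\sigma\mid w)$. Each of these variables lies in $[0,M]$, where

$$M=2^\ell\cdot\max|\mathcal L|\cdot2^{-\bar\Phi+\rho N}=2^{o_\rho N}.$$

Their average has variance at most $M/J$. Taking $J=\lceil M2^{2\rho N}\rceil$ gives

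$$\mathbb E_\zeta\,\mathbb E_{w\sim P}\big|Z_\sigma(w)-P(\sigma\mid w)\big|\le2\beta+2^{-\rho N}.$$

Sum over $\sigma$, and fix hash values for which the summed bound holds. Set $Q(\sigma\mid w)=Z_\sigma/(Z_++Z_-)$, using $1/2$ if the denominator vanishes. Normalization at most doubles the $\ell_1$ error.

The unknown factor $P(w)$ and the normalization of $P$ cancel in this ratio. It can therefore be computed from the Jastrow terms, to accuracy $2^{-N}$, by a circuit of size $2^{o_\rho N}$.

Carry out this construction for every $t$. Coupling the two samplers one spin at a time gives

$$\|P-Q\|_{\rm TV}\le\sum_{t<N}\mathbb E_{s\sim P}\big\|P(\cdot\mid s_{\le t})-Q(\cdot\mid s_{\le t})\big\|_{\rm TV},\tag{19}$$

where the conditionals refer to spin $t+1$. The right side is exponentially small. Choose $\rho$ so that the total size is at most $2^{\varepsilon N}$, and apply (7). ∎

### A.7 Proof of Proposition 4.5

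Bounded $N$ can be handled by a table, so assume $N$ is large. Set $\theta=N^{-q-3}$.

By Lemma 2.1 and Pinsker's inequality, Glauber dynamics from a fixed configuration is within total variation distance $\theta$ of $P$ at some time $T=O(\log N)$. By (15), there is $r=O(\log N)$ such that the simulations restricted to radius-$r$ balls agree with the full dynamics at every site, except with probability $\theta$. Thus $P$ is within $2\theta$ of a law under which any two sets at grid distance greater than $2Lr$ are independent.

Fix a step of the raster order, with prefix $w$ and next spin $\sigma$. Let $v$ denote the spins more than $2Lr$ rows below the current row. Comparing the joint law and both marginals with the law above gives

$$\|P_{w,\sigma,v}-P_{w,\sigma}\otimes P_v\|_{\rm TV}\le6\theta.$$

The same bound holds after discarding $\sigma$. The triangle inequality then gives

$$\mathbb E_{(w,v)\sim P_w\otimes P_v}\big\|P(\sigma\mid w,v)-P(\sigma\mid w)\big\|_{\rm TV}\le12\theta.$$

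Fix a value of $v$ for which the average over $w$ is at most $12\theta$, and store it in the circuit.

The conditional $P(\sigma\mid w,v)$ is a ratio of partition functions on a strip of $O(\log N)$ rows, with interactions of bounded range. A transfer matrix computes it to accuracy $\theta$ with $2^{O(\log N)}\operatorname{poly}(N)$ gates. Use it as $Q(\sigma\mid w)$. By (19), $\|P-Q\|_{\rm TV}\le13N\theta$, and (7) gives the energy bound. ∎

## B Limitations

The lower bounds are conditional on Assumption 2.2, and Corollary 4.4 shows that the exponential bound for regular states cannot be proved without establishing that assumption. The Hamiltonians are purpose-built and the constants are not optimized, so the results make no prediction for benchmarks of practical size. Corollary 4.2 does not assert a spectral gap.

An extensive separation is impossible for short-range Hamiltonians on a lattice of fixed dimension. There, products of finite-block states reach any fixed accuracy in energy density.

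The lower bounds concern models that generate the physical spins in the computational basis, with an order determined by the generated history. They do not cover changes of basis or models that sum over latent variables. The parity-locked distribution is easy to sample if the model may first draw $x$ privately.
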